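# A short proof of the characterization of lattice learners and lattice classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Heinz, Kasprzik and Kötzing showed that lattice learners are exactly the set-driven, consistent, conservative and strongly monotone learners, and derived a characterization of lattice classes. We give a short, self-contained proof. It rests on two equivalences: one says when new data leave a conjecture unchanged, and the other says when one conjecture lies below another.

We also treat their further conditions on classes. As printed, these are not all equivalent, and the proof of one implication has a gap. We prove every implication that is true, refute the others by examples, and close the gap with a one-line recursion.

*Keywords:* Learning from positive data, Lattice theory, Closure operators

## 1. Introduction

A learner that sees only positive examples has to decide how far beyond them to go. In Gold's model of *learning in the limit* [7], it reads a listing of an unknown language and must eventually settle on one correct grammar. Angluin [1] determined which indexed families can be learned in this way. Later work studied learners that never withdraw a word from their conjecture [13], or that ignore the order of the data [12].

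Heinz, Kasprzik and Kötzing [9], building on [8,11], considered *Lattice Learners (LLs)*. Such a learner sends each word into a fixed semi-lattice and conjectures the supremum of the images seen so far. The classes so learned are the *Lattice Classes (LCs)*. The main result of [9], Theorems 4.6 and 4.7 there, describes these learners and classes by properties that do not mention lattices. The present paper contributes the following.

(i) A short proof of the characterization of LLs, at full strength (Theorem 4.3), and of the resulting characterization of LCs (Theorem 4.5).

(ii) A proof that every class learned set-drivenly and strongly monotonically with uniformly decidable hypotheses lies inside an LC (Lemma 4.4). The learner constructed for this purpose in [9] need not be set-driven.

(iii) Three examples showing that [9, Theorem 4.7] needs the qualifications we add to it (Section 3).

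The only earlier proof we know, that of [9], first establishes learnability, uniqueness of grammars and decidability on the lattice side (Theorems 2.9, 4.1 and 4.5(i) there). It then invokes a result on prudence from [3], defines an operation on conjectures, checks that the operation is well defined, and extracts an order from it. We go around the cycle of implications in the opposite direction. The three preliminary facts then follow from the single equivalence (1) below, in a line or two each. Conjectures are ordered by inclusion of their languages, and the equivalence (2) identifies the suprema. Neither a well-definedness check nor an outside result is needed.

Several ingredients are not ours. The choice of the set $V$ and the map $f$ in Lemma 4.2 comes from [9], and special cases of (1) occur there in Eq. (11) and in the proof of Theorem 4.5(i). Conjecturing the least concept that contains the data is the classical closure algorithm (see [10]), and de Brecht et al. [5,6] studied learning from text through closure operators. Finite sets that control inclusion between hypotheses appear in the characterization of strongly monotone learning in [13]. Lemma 4.2 is the usual argument that the lower map of a Galois connection preserves suprema. Lemma 4.4 obtains decidability by deriving a word only from smaller words, a device akin to Craig's trick [4].

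Section 2 fixes the definitions, Section 3 gives the examples, and Section 4 contains the proofs. No lattice theory beyond the notion of a supremum is used; for background, see [2].

## 2. Definitions and basic properties

We identify the set $\Sigma^*$ of words with $\mathbb N=\{0,1,2,\dots\}$ through a computable bijection, so a *language* is a subset of $\mathbb N$. The letters $D,E,F$ always denote finite languages, given to algorithms by canonical codes. For a language $S$, let $S_{<x}=\{y\in S\mid y<x\}$. Among languages, "least" refers to inclusion.

### 2.1. Lattice spaces

An *upper semi-lattice* is a partially ordered set $(V,\sqsubseteq)$ in which any two elements $u,v$ have a supremum $u\sqcup v$. Its elements are coded as natural numbers.

**Definition 2.1** ([9]). A *Lattice Space (LS)* is a pair $(V,f)$, where $V$ is an upper semi-lattice with a least element and $f:\mathbb N\to V$, such that

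- $f$ is computable, and $\sqcup$ is computable on $V\times V$;
- every $v\in V$ equals $\bigsqcup f(D)$ for some $D$.

Put $L_f(v)=\{x\mid f(x)\sqsubseteq v\}$. The classes of the form $\mathcal L_f=\{L_f(v)\mid v\in V\}$ are the *Lattice Classes*.

The least element is implicit in [9], where the learner outputs $\bigsqcup\emptyset$ before seeing any data. If $V$ has none, adjoining one adds the empty language to $\mathcal L_f$ and changes nothing else.

### 2.2. Learning in the limit

The *content* of a sequence over $\mathbb N\cup\{\#\}$ is the set of numbers in it; the symbol $\#$ is a pause. A *text* for a language $K$ is an infinite sequence $T$ with content $K$. We write $T[k]$ for its first $k$ entries, and $\sigma\diamond x$ for the finite sequence $\sigma$ extended by $x$.

A *learner* is a total computable map $h$ from finite sequences to $\mathbb N$, together with a *hypothesis space* $L$, which assigns a language $L(v)$ to each $v\in\operatorname{range}(h)$. The space is *uniformly decidable* (*uniformly semi-decidable*) if one algorithm decides (semi-decides) whether $x\in L(v)$, given $x$ and $v\in\operatorname{range}(h)$.

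For statements about classes, one could equally require $L$ to be defined on all of $\mathbb N$. Indeed, the computably enumerable set $\operatorname{range}(h)$ can be effectively renumbered as $\mathbb N$ or as a finite initial segment. In the second case, the unused numbers can be given distinct new singleton languages.

The learner *learns* $K$ if, on every text $T$ for $K$, the conjectures $h(T[k])$ are eventually equal to one $v$ with $L(v)=K$. Let $\mathbf{TxtEx}(h)$ be the class of languages that $h$ learns, and let $\mathrm{Hyp}(h)=\{L(v)\mid v\in\operatorname{range}(h)\}$ be the class of languages that it conjectures. Clearly $\mathbf{TxtEx}(h)\subseteq\mathrm{Hyp}(h)$. We say that $h$ *learns* a class $\mathcal L$ if $\mathcal L\subseteq\mathbf{TxtEx}(h)$.

**Definition 2.2.** A learner $h$ is

- *set-driven* if $h(\sigma)$ depends only on $\operatorname{content}(\sigma)$;
- *(globally) consistent* if $\operatorname{content}(\sigma)\subseteq L(h(\sigma))$ for all $\sigma$;
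- *(locally) conservative* if $h(\sigma\diamond x)=h(\sigma)$ whenever $x\in L(h(\sigma))$;
- *strongly monotone* if $L(h(\sigma))\subseteq L(h(\sigma\diamond x))$ for all $\sigma$ and all $x\in\mathbb N$.

For set-driven $h$, we write $h(D)$ for the conjecture on content $D$, and $H(D)$ for the language $L(h(D))$. Strong monotonicity then says that $D\subseteq E$ implies $H(D)\subseteq H(E)$.

**Definition 2.3.** A *closure learner* is a set-driven learner $h$ whose hypothesis space is 1–1 and for which $H(D)$ is always the least member of $\mathrm{Hyp}(h)$ containing $D$.

### 2.3. Learning with lattices

The *Lattice Learner* of an LS $(V,f)$ is
$$\phi_f(\sigma)=\bigsqcup f(\operatorname{content}(\sigma)),$$
with hypothesis space $L_f$. Its range is $V$, so $\mathrm{Hyp}(\phi_f)=\mathcal L_f$. The following is the easy direction of the characterization, argued as in [9].

**Proposition 2.4.** *Every LL has the four properties of Definition 2.2.*

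**Proof.** The conjecture $v=\phi_f(\sigma)$ depends only on the content of $\sigma$ and lies above $f(x)$ for each $x$ in that content. So $\phi_f$ is set-driven and consistent. A further word $x$ changes $v$ to $v\sqcup f(x)$. This equals $v$ when $x\in L_f(v)$, which gives conservativeness. It always lies above $v$, so its language contains $L_f(v)$. □

## 3. Simple examples and counterexamples

This section explains the wording of Theorem 4.5; the proofs in Section 4 do not depend on it. Theorem 4.7 of [9] asserts that the following conditions on a class $\mathcal L$ are equivalent.

(a) $\mathcal L$ is an LC.

(b) Some learner with the four properties of Definition 2.2 learns $\mathcal L$.

(c) For some computable $g$ and some 1–1, uniformly semi-decidable $L$, the language $L(g(D))$ is always the least member of $\mathcal L$ containing $D$.

(d) Some set-driven, strongly monotone learner with a uniformly decidable hypothesis space learns $\mathcal L$.

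**Example 3.1.** Let $\mathcal S$ be the class of languages with at most one element. The learner that conjectures exactly the data it has seen witnesses (b) and (d) for $\mathcal S$. No member of $\mathcal S$ contains $\{0,1\}$, so (c) fails. So does (a), since two members $L_f(u),L_f(v)$ of an LC always lie inside the member $L_f(u\sqcup v)$. Thus, to characterize the LCs themselves, (b) has to be read as $\mathcal L=\mathbf{TxtEx}(h)$.

**Example 3.2.** The class consisting of all finite languages and $\mathbb N$ satisfies (c), with $L(g(D))=D$. By Gold's theorem [7], no class containing all finite languages and an infinite one is learnable. Hence (b) and (d) fail, and so does (a), because LCs are learnable (Theorem 4.3). Thus (c) must also require every member of $\mathcal L$ to have the form $L(g(D))$.

**Example 3.3.** Let $h(D)$ be the canonical code of
$$H(D)=\begin{cases}D,&\text{if }|D|\le1;\\ \{0,1,\dots,1+\max D\},&\text{otherwise.}\end{cases}$$
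This learner is of the kind described in (d), and $\mathbf{TxtEx}(h)=\mathcal S$. So even with equality, (d) implies neither (a) nor (c). The conclusion has to be that $\mathcal L$ lies *inside* an LC.

The same learner exposes the gap in the printed proof that (d) implies (b). Applied to $h$, the construction [9, Eq. (19)] keeps its conjecture while that conjecture covers the data, and otherwise adopts the conjecture of $h$. It conjectures $\{0,1,2\}$ on $\langle0,1,2\rangle$, but $\{0,1,2,3\}$ on $\langle2,1,0\rangle$. So it is not set-driven.

Whether "learns" is read as inclusion or as equality, every implication among (a)–(d) is either refuted by these examples or contained in Theorems 4.3 and 4.5.

## 4. Characterizations of lattice learning

We characterize first the learners (Theorem 4.3) and then the classes (Theorem 4.5). Two lemmas lead from the four properties back to a lattice.

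**Lemma 4.1.** *Let $h$ have the four properties of Definition 2.2. Then $h$ is a closure learner, $\mathbf{TxtEx}(h)=\mathrm{Hyp}(h)$, and the hypothesis space of $h$ is uniformly decidable.*

**Proof.** For all $D$ and $E$,
$$D\subseteq H(E)\iff h(D\cup E)=h(E).\tag{1}$$
Here "$\Rightarrow$" is conservativeness (present $E$ first and then $D$), and "$\Leftarrow$" is consistency. We apply (1) four times.

*Minimality.* The language $H(D)$ contains $D$ by consistency. If also $D\subseteq H(E)$, then strong monotonicity and (1) give $H(D)\subseteq H(D\cup E)=H(E)$.

*Injectivity.* If $H(D)=H(E)$, this language contains both $D$ and $E$. Hence $h(D)=h(D\cup E)=h(E)$.

*Learning.* Every long enough initial segment of a text for $H(E)$ has a content $D$ with $E\subseteq D\subseteq H(E)$, and then $h(D)=h(E)$. So $h$ learns $H(E)$.

*Decidability.* Given $v\in\operatorname{range}(h)$, search for an $E$ with $h(E)=v$. Then $x\in L(v)$ iff $h(E\cup\{x\})=v$. □

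**Lemma 4.2.** *Let $h$ be a closure learner with hypothesis space $L$. Then $h=\phi_f$ and $L=L_f$ for some LS $(V,f)$. In particular, $\mathrm{Hyp}(h)$ is an LC.*

**Proof.** Let $V=\operatorname{range}(h)$ and $f(x)=h(\{x\})$, and let $u\sqsubseteq v$ mean $L(u)\subseteq L(v)$. This is a partial order because $L$ is 1–1. By Definition 2.3,
$$h(D)\sqsubseteq v\iff D\subseteq L(v).\tag{2}$$
For singletons $D$, this says that $L_f=L$. For general $D$, it therefore says that the elements above $h(D)$ are exactly the upper bounds of $f(D)$. That is, $h(D)=\bigsqcup f(D)$.

Consequently every element of $V$ is such a finite supremum, $h(\emptyset)$ is the least element, and $h(D)\sqcup h(E)=h(D\cup E)$. To compute $u\sqcup v$, search for $D$ and $E$ with $h(D)=u$ and $h(E)=v$, and output $h(D\cup E)$. So $(V,f)$ is an LS and $h=\phi_f$. □

The first main theorem, which is [9, Theorem 4.6], now follows.

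**Theorem 4.3.** *For a learner $h$ with hypothesis space $L$, the following three conditions are equivalent.*

(i) *$h=\phi_f$ and $L=L_f$ for some LS $(V,f)$.*

(ii) *$h$ is set-driven, globally consistent, locally conservative and strongly monotone.*

(iii) *$L$ is 1–1 and uniformly semi-decidable, and for every $\sigma$ the language $L(h(\sigma))$ is the least member of $\mathbf{TxtEx}(h)$ containing $\operatorname{content}(\sigma)$.*

*When they hold, $L$ is uniformly decidable and $\mathbf{TxtEx}(h)=\mathrm{Hyp}(h)=\mathcal L_f$.*

**Proof.** Proposition 2.4 shows that (i) implies (ii). Lemma 4.1 shows that (ii) implies (iii), and gives the last assertion.

Assume (iii). Every conjectured language is learned, so $\mathbf{TxtEx}(h)=\mathrm{Hyp}(h)$. The content of $\sigma$ determines $L(h(\sigma))$, and hence $h(\sigma)$, as $L$ is 1–1. So $h$ is a closure learner, and Lemma 4.2 gives (i). □

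Condition (d) of Section 3 needs one more idea. We would like to close each finite set under $H$, but unrestricted iteration of $H$ only enumerates the closure. We therefore allow a word to be inferred only from *smaller* words. This makes the closure decidable, and it loses no language that was learned.

**Lemma 4.4.** *Let $h$ be set-driven and strongly monotone, with a uniformly decidable hypothesis space. Then $\mathbf{TxtEx}(h)$ is contained in an LC.*

**Proof.** For each $D$, define a language $C(D)$ by recursion on $x$:
$$x\in C(D)\iff x\in D\ \text{ or }\ x\in H\bigl(C(D)_{<x}\bigr).\tag{3}$$
The recursion decides membership uniformly in $x$ and $D$.

Call a language $S$ *closed* if, for every $x$, $x\in H(S_{<x})$ implies $x\in S$. By (3), $C(D)$ is closed and contains $D$. It is the least such language. Indeed, let $S\supseteq D$ be closed, let $x\in C(D)$, and assume inductively that $C(D)_{<x}\subseteq S$. Then $x\in D$ or $x\in H(C(D)_{<x})\subseteq H(S_{<x})$, and in both cases $x\in S$.

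It follows that $C(D)=C(E)$ iff $D\subseteq C(E)$ and $E\subseteq C(D)$, which is decidable. Let $g(D)$ be the least code of a set $E$ with $C(E)=C(D)$, and let this code denote the language $C(E)$. Then $g$ is a closure learner. By Lemma 4.2, the languages $C(D)$ form an LC.

Now let $h$ learn $K$. Every finite $F\subseteq K$ is the content of an initial segment of some text for $K$, and along that text the conjectured languages increase to $K$. Hence $H(F)\subseteq K$, and so $K$ is closed. Moreover, $H(F)=K$ for some such $F$. Choose $n$ so that $D=K_{<n}$ contains this $F$; then $H(D)=K$.

Since $K$ is closed, $C(D)\subseteq K$. Conversely, let $x\in K$. If $x<n$, then $x\in D$. If $x\ge n$, then $D\subseteq C(D)_{<x}$, so $x\in H(D)\subseteq H(C(D)_{<x})$. In both cases (3) gives $x\in C(D)$. Thus $K=C(D)$. □

The second main theorem is [9, Theorem 4.7], with the qualifications shown to be necessary in Section 3.

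**Theorem 4.5.** *For a class $\mathcal L$ of languages, the following three conditions are equivalent.*

(i) *$\mathcal L$ is an LC.*

(ii) *$\mathcal L=\mathbf{TxtEx}(h)$ for a set-driven, globally consistent, locally conservative and strongly monotone learner $h$.*

(iii) *There are a computable $g$ and a 1–1, uniformly semi-decidable $L$ such that $L(g(D))$ is always the least member of $\mathcal L$ containing $D$, and every member of $\mathcal L$ has this form.*

*The following three conditions are also equivalent to one another.*

(i′) *$\mathcal L$ is contained in an LC.*

(ii′) *Some set-driven, globally consistent, locally conservative and strongly monotone learner learns $\mathcal L$.*

(iv) *Some set-driven, strongly monotone learner with a uniformly decidable hypothesis space learns $\mathcal L$.*

**Proof.** By Theorem 4.3, (i) implies (ii), and (ii) implies (iii) with $g(D)=h(D)$. In (iii), the map $\sigma\mapsto g(\operatorname{content}(\sigma))$ is a closure learner that conjectures exactly the members of $\mathcal L$. So Lemma 4.2 gives (i).

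By Theorem 4.3 again, (i′) implies (ii′), and (ii′) implies (iv). Lemma 4.4 shows that (iv) implies (i′). □

For completeness, we recover the remaining properties of LLs listed in [9, Theorem 2.9]. A learner is *iterative* if each conjecture can be computed from the previous conjecture and the new datum. It is *prudent* if it learns every language it conjectures. It is *optimal* if any learner for the same class that converges earlier on some text for a member of the class converges later on another such text.

**Corollary 4.6.** *Every LL $\phi_f$ learns $\mathcal L_f$ iteratively, prudently and optimally. Its updates take polynomial time if $f$ and $\sqcup$ do.*

**Proof.** The update is $(v,x)\mapsto v\sqcup f(x)$, with no change on a pause. Learning and prudence are part of Theorem 4.3.

Optimality follows by the standard argument. Suppose that $h'$ learns $\mathcal L_f$ and has converged by step $k$ on a text $T$ for $K\in\mathcal L_f$, while $\phi_f$ has not. Then $K'=L_f(\phi_f(T[k]))$ differs from $K$, since by (1) a correct conjecture of $\phi_f$ is final. By consistency, $T[k]$ extends to a text for $K'$. On that text $\phi_f$ has converged by step $k$, whereas $h'$, which conjectures $K$ at step $k$, has not. □

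## 5. Conclusions and outlook

The characterization of lattice learning comes down to two equivalences. By (1), a learner with the four properties always outputs the unique name of the least available language containing its data. By (2), any learner that does so computes suprema. The proof also shows that the semi-decidability assumed in part (iii) of Theorems 4.3 and 4.5 can be dropped, since Lemma 4.2 never uses it.

Our constructions say nothing about efficiency. Lemma 4.2 computes suprema by unbounded search, and Lemma 4.4 searches for least codes. It would be interesting to know when an efficient learner as in Theorem 4.5(iv) can be replaced by an LL with polynomial-time updates.
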